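\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1.}}

\title{Beyond Tail Dominance: Sharp Rates in Width, Sample Size and $K$ for Semi-Implicit Variational Inference}
\author{Claude}
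\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-implicit variational inference (SIVI) fits a density $q_\lambda(x)=\int k_\lambda(x\mid z)\,r(dz)$ whose kernel is produced by a neural network. Plummer (2025) bounded its error in terms of the network width $W$, the sample size $n$ and the number $K$ of inner samples, assuming tail dominance and bounded importance-weight variance. For Gaussian kernels we remove both assumptions and determine the best exponent of each resource.

On the approximation side, a target is approximable in forward Kullback--Leibler (KL) divergence by ReLU families with a log-scale output if and only if $\log_+p(X)$ and $\log^2(1+|X|)$ are integrable. For $\beta$-H\"older targets on $\R^m$ with envelope $|x|^{-m-s}$, the optimal error is $W^{-2a/(1-a)}$ up to logarithms, where $a=\frac{\beta}{\beta+m}\cdot\frac{s}{s+m}$.

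On the optimization side, we prove a fast-rate oracle inequality that holds for every target and every $K$. For $s>2$ the finite-$K$ error has exponent $\min\{a,3/(m+2)\}$ with diagonal covariances and $\min\{a,6/(m+5)\}$ with full ones. The lower bound applies to the density selected by the population surrogate, and not only to the value of that surrogate.

A single network attains the width and $K$ exponents together. Consequently the finite-$K$ estimator reaches the minimax squared Hellinger rate $n^{-a}$ up to logarithms, for targets that may vanish and may have heavier tails than every member of the family.
\end{abstract}

\tableofcontents

\section{Introduction}

A semi-implicit family \cite{yin} mixes a tractable kernel over a latent variable, and is trained by replacing the mixing integral with an average over $K$ draws. Plummer \cite{plummer} gave a general theory for such families. Its universality theorem and oracle inequality \cite[Theorem 4.1, Corollary 4.2, Theorem 5.1]{plummer} lead, for a $\beta$-H\"older target on $\R^m$ and ReLU networks of width $W$ and depth $O(\log W)$, to the bound
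\begin{equation}\label{eq:old}
\KL(p\|\hat q)\lesssim W^{-\beta/m}\log W+\sqrt{C(W)/n}+K^{-1/2},
\end{equation}
where $C(W)$ is a complexity index. The family is assumed to dominate the tails of $p$, and the importance weights are assumed to have uniformly bounded variance. The first condition, in its envelope form, excludes polynomial tails for the usual Gaussian kernels. The second conflicts with approximation, because accurate mixtures need narrow kernels and narrow kernels have variable weights. No matching lower bounds are given.

\emph{Our Contributions.} We assume only that $p$ is $\beta$-H\"older and bounded by a multiple of $(1+|x|)^{-m-s}$. Put
\begin{equation}\label{eq:exp}
a=\frac{\beta}{\beta+m}\cdot\frac{s}{s+m},\quad
\rho=\frac{2a}{1-a}=\frac{2\beta s}{m(m+\beta+s)},\quad
b_*=\begin{cases}\frac{3}{m+2}&\text{diagonal kernels},\\[2pt] \frac{6}{m+5}&\text{full kernels}.\end{cases}
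\end{equation}
Our main result (Theorem~\ref{thm:main}) is that, for $s>2$ and up to logarithms,
\begin{equation}\label{eq:new}
\E H^2(p,\hat q)\lesssim W^{-\rho}+\frac{W^2}{n}+K^{-b}
\qquad\text{whenever }0<b\le a,\ b<b_*.
\end{equation}
The same bound holds in forward KL once $\hat q$ is mixed with a fixed density at weight $1/n$. The exponents $\rho$ and $\min(a,b_*)$ cannot be improved (Theorems~\ref{thm:width} and~\ref{thm:Klower}), and the resulting rate $n^{-a}$ is minimax (Corollary~\ref{cor:tuning}). For the light tails covered by \eqref{eq:old}, $s$ may be taken arbitrarily large. The width exponent then approaches $2\beta/m$, twice that in \eqref{eq:old}. The exponent of $n$ approaches $\beta/(\beta+m)$, against the KL exponent $\beta/(2\beta+m)$ behind \cite[Section 6.2]{plummer}. We also replace tail dominance by a necessary and sufficient condition for universality (Theorem~\ref{thm:univ}).

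Two arguments carry the proof. The first is a network that stores only a piecewise polynomial approximation of $p$ and computes, by a recursion, a draw from a possibly much larger Gaussian mixture. This is why $b_*$ limits the exponent of $K$ but not that of $W$. The second is a perturbation of the mixing law. It shows that the finite-$K$ objective rejects every mixing law whose marginal is too accurate.

\emph{Positioning and scope.} We study the objective analyzed in \cite[Section 5]{plummer}. It uses draws from the target, and its ideal version minimizes forward KL. It differs from the reverse-KL bound of \cite{yin}, which we do not treat. The dimension is fixed and the objective is maximized globally. Logarithmic factors are not optimized, and when $a\ge b_*$ the upper bound in $K$ loses an arbitrarily small power. The lower bound for the selected density concerns the population objective with an unrestricted mixing law.

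\emph{Semi-implicit and importance-weighted objectives.} Monotonicity of multi-sample bounds is due to \cite{burda}. The reading of a SIVI surrogate as an average over random finite mixtures comes from \cite{molchanov}. For a kernel discrepancy objective, \cite{ksivi} proves a generalization bound of order $n^{-1/2}$.

\emph{Statistical theory for generative models.} The closest statistical result is that of Kwon and Chae \cite{kwon}, who build on the mixture approximations of \cite{krv,stg}. They obtain the squared Hellinger rate $n^{-2\beta/(2\beta+m)}$, up to logarithms, for exact maximum likelihood. They need tails of exponential type and moment bounds on the ratios $|\partial^kp|/p$, and their network lists the mixture components one by one. We need neither condition and allow finite $K$. Their faster rate is unattainable on our class. Polynomial tails are treated for gamma mixtures in \cite{bochkina} and for diffusion models with kernel score estimates in \cite{yuyu}. The effect of small density values on minimax rates is known from \cite{gl,pr}. Our hypercube of targets, and the exponent $a$ it produces, are of the kind found in the tail zone of \cite{gl}.

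\emph{Density approximation and tail behavior.} Nguyen \cite{nguyen} shows that a finite second moment is necessary for KL approximation by finite Gaussian mixtures, and sufficient on certain classes. Theorem~\ref{thm:univ} shows that semi-implicit families need far less. Rates for Gaussian sums with signed coefficients \cite{hr} do not apply to mixtures. Our partitions follow the adaptive subdivision of Birman and Solomyak \cite{bs}, and our coverings of zero sets are in the spirit of Oberlin's affine dimension \cite{oberlin}. Digit extraction by networks is from \cite{bmm}. Storing of order $W^2$ values at width $W$ is known from \cite{ddfhp}, and from \cite{ylw} for generators.

Sections~\ref{sec:notation} and~\ref{sec:setup} fix the notation and assumptions. Sections~\ref{sec:approx}, \ref{sec:opt} and~\ref{sec:stat} treat approximation, optimization and statistics in turn. Section~\ref{sec:examples} describes the extremal targets, and Section~\ref{sec:disc} lists open questions. Complete proofs are in the appendices.

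\section{Notation and Background}\label{sec:notation}

\emph{Notation.} We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\KL(p\|q)=\int p\log(p/q)$. Thus $H^2\le\KL$, $H^2\le\|p-q\|_1$ and $\|p-q\|_{\mathrm{TV}}\le H$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set, and $|y|_\Sigma^2=y^\top\Sigma^{-1}y$. For $\beta>0$ and $D=\lceil\beta\rceil-1$, let
\[
[f]_\beta=\sup_{x\ne y}\frac{\|\nabla^Df(x)-\nabla^Df(y)\|}{|x-y|^{\beta-D}},
\]
with the operator norm on multilinear forms. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the fixed parameters $m,d,\beta,s,B,b,c_0$. They never depend on $p,W,n$ or $K$.

\medskip
\emph{Semi-implicit families and their surrogates.} In the \emph{full family} every nondegenerate Gaussian density on $\R^m$ is admissible. In the \emph{diagonal family} the covariance must be diagonal. A \emph{mixing law} $G$ is a law on admissible Gaussians. With $\phi_1,\dots,\phi_K$ drawn independently from $G$, put
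\[
q_G=\int\phi\,G(d\phi),\qquad q_G^{(K)}=\frac1K\sum_{k=1}^K\phi_k,\qquad
\cR_K(G)=\E\,\KL\bigl(p\,\|\,q_G^{(K)}\bigr),
\]
and $\cR_\infty(G)=\KL(p\|q_G)$. Averaging over subsets of the draws and using convexity gives, as in \cite{burda},
\begin{equation}\label{eq:mono}
\cR_\infty(G)\le\cR_{K+1}(G)\le\cR_K(G).
\end{equation}
The surrogate risk $\cR_K$ is the sum of the KL error and the finite-$K$ bias.

\section{Setup and Assumptions}\label{sec:setup}

\subsection{Targets and networks}

\begin{assumption}[Smoothness and envelope]\label{ass:target}
The target belongs to the class $\cP=\cP(\beta,s,B)$ of densities on $\R^m$ with $[p]_\beta\le B$ and $p(x)\le B(1+|x|)^{-m-s}$, where $\beta,s>0$. In lower bounds, $B$ exceeds a threshold depending on $(m,\beta,s)$.
\end{assumption}

\begin{assumption}[Neural parameterization]\label{ass:nn}
The base is $r=\mathcal N(0,I_d)$ for a fixed $d\ge1$. For $W\ge2$, the set $\Lambda_W$ indexes the ReLU networks with $\lceil c_0\log W\rceil$ hidden layers of width $W$ and all weights and biases in $[-W^{c_0},W^{c_0}]$. A network maps $z$ to $(\mu,A,t)\in\R^m\times\R^{m\times m}\times\R$, with $A$ diagonal in the diagonal family, and
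\[
k_\lambda(\cdot\mid z)=\mathcal N(\mu,AA^\top+\sigma^2I),\qquad \sigma=\max(e^t,W^{-c_0}).
\]
The constant $c_0\ge1$ is fixed and exceeds a threshold depending on $(m,\beta,s,B,b)$.
\end{assumption}

Each $\lambda$ defines a mixing law, and we write $q_\lambda$ and $\cR_K(\lambda)$ accordingly. Theorems~\ref{thm:univ} and~\ref{thm:oracle} hold for arbitrary densities and every $c_0\ge1$.

\subsection{The estimator and two tools}

Let $X_1,\dots,X_n\sim p$ and $Z_{ik}\sim r$ be independent, with $n\ge2$. The empirical objective is
\[
L_{K,n}(\lambda)=\frac1n\sum_{i=1}^n\log\Bigl(\frac1K\sum_{k=1}^Kk_\lambda(X_i\mid Z_{ik})\Bigr).
\]
This is the surrogate of \cite{plummer} with the weight $k_\lambda(x\mid Z)$, whose mean is $q_\lambda(x)$, and with separate draws for each observation. For $K=\infty$ the inner average is $q_\lambda(X_i)$. Let $\hat\lambda$ be a measurable maximizer over $\Lambda_W$ up to an error $1/n$, and let $\hat q=q_{\hat\lambda}$.

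\begin{lemma}[Upper brackets]\label{lem:bracket}
For $0<\zeta<1$, the set $\Lambda_W$ is a union of $N_\zeta$ subsets, where
\[
\log N_\zeta\le CW^2(\log W)\{\log^2W+\log(1/\zeta)\},
\]
on each of which all kernels lie below one function $\bar k$ with $\iint\bar k(x\mid z)\,dx\,r(dz)\le1+\zeta$.
\end{lemma}

The second tool is a standard comparison; see \cite{ws,bm} for related forms.

\begin{lemma}[From Hellinger to KL]\label{lem:HKL}
For densities $p,q$ and $M\ge0$,
\[
\KL(p\|q)\le(2+M)H^2(p,q)+\int p\,\{\log(p/q)-M\}_+.
\]
\end{lemma}

\section{Approximation Layer}\label{sec:approx}

Write $\mathfrak A_W(p)=\inf_{\lambda\in\Lambda_W}\KL(p\|q_\lambda)$. We first decide when this error vanishes, and then how fast.

\subsection{Universality without tail dominance}

\begin{theorem}[Exact criterion for universality]\label{thm:univ}
Let $p$ be any density. If
\begin{equation}\label{eq:crit}
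\int p\log_+p<\infty\qquad\text{and}\qquad\int p(x)\log^2(1+|x|)\,dx<\infty,
\end{equation}
then $\mathfrak A_W(p)\to0$ as $W\to\infty$. Otherwise $\mathfrak A_W(p)=\infty$ for every $W$.
\end{theorem}

\begin{proof}[Sketch]
Every $q_\lambda$ is bounded and has at most log-normal tails, which gives necessity. For sufficiency, add a small log-normal scale mixture to an $L^1$ approximation and apply Lemma~\ref{lem:HKL}. See Appendix~\ref{app:univ}.
\end{proof}

\subsection{The optimal rate in the width}

The next proposition controls two sizes separately: the width of the network, and the number of kernels it produces.

\begin{proposition}[Compressed realization]\label{prop:net}
Let $0<b\le a$ and $b<b_*$. For $p\in\cP$ and small $\eta>0$ there is a ReLU network of width at most $C\eta^{-1/\rho}$, depth at most $C\log(1/\eta)$ and weights at most $\eta^{-C}$ with the following properties, where kernels are formed with $\sigma=e^t$.
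\begin{enumerate}
\item[(i)] For every $z$, the quantities $|\mu|$, $\|A\|$ and $e^{|t|}$ are at most $\eta^{-C}$.
\item[(ii)] Its mixing law is within $C\eta$ in total variation of a law $\pi$ that has at most $\eta^{1-1/b}\log^C(1/\eta)$ atoms and satisfies $\|p-q_\pi\|_1\le C\eta$.
\end{enumerate}
The constants do not depend on $c_0$.
\end{proposition}

\begin{proof}[Sketch]
Approximate $p$ by nonnegative polynomials on $O(\eta^{1-1/a})$ cells, and store these in a table. Subdivide further until each polynomial has nonnegative Bernstein coefficients or negligible mass. This second subdivision uses finitely many linear rules, so the network can run it instead of storing it. Each Bernstein term is close to a short Gaussian mixture. See Appendices~\ref{app:templates}--\ref{app:net}.
\end{proof}

\begin{theorem}[Sharp approximation rate]\label{thm:width}
For all $\beta,s>0$, in both families,
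\[
W^{-\rho}(\log W)^{-3\rho/2}\lesssim\sup_{p\in\cP}\inf_{\lambda\in\Lambda_W}H^2(p,q_\lambda)\le\sup_{p\in\cP}\mathfrak A_W(p)\lesssim W^{-\rho}\log W.
\]
Moreover, $\sup_{p\in\cP}\inf_{\lambda\in\Lambda_W}\|p-q_\lambda\|_1\lesssim W^{-\rho}$.
\end{theorem}

\begin{proof}[Sketch]
Take $\eta\asymp W^{-\rho}$ in Proposition~\ref{prop:net}. For the lower bound, compare Lemma~\ref{lem:bracket} with a packing of the targets in Counterexample~\ref{ex:cube}. See Appendix~\ref{app:width}.
\end{proof}

\begin{remark}[Interpretation]
We have $\rho>\beta/m$ exactly when $s>m+\beta$. For $s<m+\beta$, the width rate in \eqref{eq:old} is therefore impossible on $\cP$.
\end{remark}

\section{Optimization Layer}\label{sec:opt}

\subsection{Finite-sample oracle inequality}

\begin{theorem}[Oracle inequality without weight conditions]\label{thm:oracle}
For every density $p$ and every $1\le K\le\infty$,
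\[
\E H^2(p,\hat q)\le\inf_{\lambda\in\Lambda_W}\cR_K(\lambda)+C\,\frac{W^2\log^3(nW)}{n},
\]
where $C$ depends only on $(m,d,c_0)$.
\end{theorem}

\begin{proof}[Sketch]
The surrogate is an exact log-likelihood for the augmented observations $(X_i,Z_{i1},\dots,Z_{iK})$. The number of brackets for this model does not depend on $K$. We then use the affinity argument of Barron and Cover \cite{bc}. See Appendix~\ref{app:oracle}.
\end{proof}

\subsection{The optimal rate in $K$}

Theorem~\ref{thm:oracle} needs the finite-$K$ bias at one good parameter only. No uniform bound over $\Lambda_W$ is required.

\begin{theorem}[Joint bound in $W$ and $K$]\label{thm:Kupper}
Let $s>2$, $0<b\le a$ and $b<b_*$. For all $W,K\ge2$,
\[
\sup_{p\in\cP}\inf_{\lambda\in\Lambda_W}\cR_K(\lambda)\lesssim W^{-\rho}\log^CW+K^{-b}\log^CK.
\]
\end{theorem}

\begin{proof}[Sketch]
Drawing $K$ times from $N$ atoms costs $N/K$ in squared Hellinger distance. Combine this with Proposition~\ref{prop:net} and Lemma~\ref{lem:HKL}. See Appendix~\ref{app:Kupper}.
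\end{proof}

A biased objective can still have an accurate maximizer. The next theorem excludes this possibility here.

\begin{theorem}[Lower bound for the selected density]\label{thm:Klower}
Let $s>2$, $\bar b=\min(a,b_*)$ and $\varepsilon_K=K^{-\bar b}(\log K)^{-C}$, with $C$ large enough. For every large $K$ there is $p\in\cP$ such that every mixing law $G$ satisfies
\[
\cR_K(G)\le\inf_{G'}\cR_K(G')+\varepsilon_K\quad\Longrightarrow\quad H^2(p,q_G)\ge\varepsilon_K.
\]
In particular, $\cR_K(\lambda)\ge\varepsilon_K$ for networks of every size.
\end{theorem}

\begin{proof}[Sketch]
An accurate marginal must use narrow kernels on a set $E$ next to the zeros of $p$. These kernels are drawn too rarely to cover $E$. Replacing a small fraction of the draws by wider kernels then gains more on $E$ than it loses elsewhere. See Appendix~\ref{app:Klower}.
\end{proof}

\begin{remark}[Interpretation]
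When $\bar b>1/2$, the rate in $K$ is faster than in \eqref{eq:old}. When $\bar b<1/2$, a term $K^{-1/2}$ with a constant independent of $W$ cannot bound the surrogate bias over $\cP$.
\end{remark}

\section{Statistical Layer}\label{sec:stat}

Let $q_0=\int\mathcal N(0,e^{2z_1}I)\,r(dz)$ and $\tilde q=(1-1/n)\hat q+q_0/n$. The density $\tilde q$ is again semi-implicit.

\begin{theorem}[End-to-end risk bound]\label{thm:main}
Let $s>2$, $0<b\le a$ and $b<b_*$. For all $W,n,K\ge2$, put
\[
\Delta=W^{-\rho}\log^CW+\frac{W^2\log^3(nW)}{n}+K^{-b}\log^CK.
\]
Then
\[
\sup_{p\in\cP}\E H^2(p,\hat q)\lesssim\Delta,\qquad
\sup_{p\in\cP}\E\,\KL(p\|\tilde q)\lesssim\Delta\log^2n.
\]
For $K=\infty$ both bounds hold for all $s>0$, without the last term of $\Delta$.
\end{theorem}

\begin{corollary}[Balanced tuning is minimax]\label{cor:tuning}
In Theorem~\ref{thm:main}, take $W\asymp n^{(1-a)/2}$ and $K\ge n^{a/b}$. Then both risks are $O(n^{-a}\log^Cn)$. Conversely, every density estimator $\check p$ satisfies $\sup_{p\in\cP}\E H^2(p,\check p)\gtrsim n^{-a}$ for large $n$.
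\end{corollary}

\begin{proof}[Sketch]
Insert Theorem~\ref{thm:Kupper} into Theorem~\ref{thm:oracle}, and use Lemma~\ref{lem:HKL}. The converse is Assouad's argument. See Appendix~\ref{app:stat}.
\end{proof}

\begin{remark}[Inner samples and calibration]
If $a<b_*$, then $K=n$ suffices. Otherwise $K=n^{a/b_*+\epsilon}$ suffices for any $\epsilon>0$. By Theorem~\ref{thm:Klower}, no power of $n$ below $\max(1,a/b_*)$ brings the surrogate risk down to $n^{-a}$. If $p$ is a standardized posterior and the $X_i$ are draws from it, then $\hat q$ reproduces all posterior probabilities with expected uniform error $O(n^{-a/2}\log^Cn)$. This bound can be used in the transfer results of \cite[Section 6]{plummer}. We do not claim that it is optimal in total variation.
\end{remark}

\section{Counterexamples}\label{sec:examples}

Fix a $C^\infty$ density $\psi$ with support in $\{|x|<2\}$ that equals $c(1-|x|^2)^2$ on $\{|x|\le3/2\}$.

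\begin{counterexample}[Tail mismatch without a gap]\label{ex:student}
Let $p(x)\propto(1+|x|^2)^{-(m+s)/2}$. Every $q_\lambda$ has all moments, so none dominates the tails of $p$. Nevertheless $\mathfrak A_W(p)\to0$. This is consistent with \cite[Theorem 4.5]{plummer}, which assumes one Orlicz bound for the whole family. If $s\le2$, then $\cR_K\equiv\infty$ for every finite $K$, because a density with infinite second moment has infinite KL divergence to every finite Gaussian mixture \cite[Theorem 3.4]{nguyen}. Hence Theorem~\ref{thm:Kupper} needs $s>2$.
\end{counterexample}

\begin{counterexample}[Sparse tails]\label{ex:cube}
For small $w>0$, put $R=w^{-a/s}$ and $\ell=R^{-(m+s)/\beta}$, so that $w=\ell^{m+\beta}$. Place $N\asymp(R/\ell)^m\asymp w^{a-1}$ disjoint cubes of side $4\ell$, with centers $x_j$, in $[R,2R]^m$. For $\omega\in\{0,1\}^N$ let
\[
p_\omega=\Bigl(1-w\sum_j\omega_j\Bigr)\psi+w\sum_j\omega_j\psi_j,\qquad
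\psi_j(x)=\ell^{-m}\psi\bigl((x-x_j)/\ell\bigr).
\]
The supports are disjoint, $[w\psi_j]_\beta=[\psi]_\beta$ and $w\psi_j\le R^{-m-s}\sup\psi$. Thus $p_\omega\in\cP$ when $B$ is large. These targets produce the exponents $a$ and $\rho$.
\end{counterexample}

\begin{counterexample}[A curved zero set]\label{ex:sphere}
For $m\ge2$, the smooth and compactly supported target $\psi$ produces $b_*$. A layer of thickness $\delta$ inside the unit sphere has mass of order $\delta^3$. Up to logarithms, kernels that resolve this layer have tangential size at most $\delta$ in the diagonal family (away from the coordinate hyperplanes) and $\sqrt\delta$ in the full family.
\end{counterexample}

\section{Discussion and Outlook}\label{sec:disc}

The tails of the target enter the two layers differently. The family needs only a logarithmic moment, while the population surrogate needs a second moment. Zeros of the target also enter differently. They impose no ceiling on the exponent of the width, but they cap the exponent of $K$, and full covariances raise that cap.

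Several questions remain open. We do not know the exact logarithmic factors, or whether $b=b_*$ is allowed in Theorem~\ref{thm:Kupper}. It would be useful to extend Theorem~\ref{thm:Klower} to the empirical maximizer at balanced $(W,n)$. Finally, our results say nothing about whether gradient methods find a global maximizer.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:setup} (Setup and Assumptions)}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Suppose $\lambda$ and $\lambda'$ differ by at most $\xi$ in each coordinate. Changing one layer at a time shows that their outputs differ in norm by at most $\xi\Gamma(1+|z|)$, where $\log\Gamma\le C\log^2W$. Put $u=2\xi\Gamma W^{c_0}(1+|z|)$, and let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ be the two kernel parameters at $z$. We have $(v^\top\Sigma v)^{1/2}=|(A^\top v,\sigma v)|$ and $\sigma\ge W^{-c_0}$, and $\log\sigma$ is $1$-Lipschitz in $t$. Hence
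\[
e^{-2u}\Sigma\preceq\Sigma'\preceq e^{2u}\Sigma,\qquad |\mu'-\mu|_\Sigma\le u.
\]
It follows that $k_{\lambda'}(x\mid z)$ is at most
\[
\bar k(x\mid z)=\det(2\pi\Sigma)^{-1/2}\exp\bigl\{mu-\tfrac12e^{-2u}(|x-\mu|_\Sigma-u)_+^2\bigr\}.
\]
The integral of $\bar k$ in $x$ equals $e^{2mu}(2\pi)^{-m/2}\int\exp\{-\frac12(|y|-ue^{-u})_+^2\}\,dy\le e^{Cu}$. Its mean over $z$ is at most $1+\zeta$ if $\xi=c\zeta/(\Gamma W^{c_0})$. There are $O(W^2\log W)$ parameters, so a grid of mesh $\xi$ has the stated size.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:HKL}]
For $v>0$,
\[
v^2\log v^2-v^2+1\le(2+\log_+v^2)(v-1)^2.
\]
For $v\le1$ this reads $\log v\le(3v^2-4v+1)/(2v^2)$, and for $v\ge1$ it reads $2(2v-1)\log v\le3v^2-4v+1$. Both are equalities at $v=1$ and follow by differentiating once and twice, respectively. Take $v^2=p/q$, multiply by $q$ and integrate. Finally use $\log_+v^2\le M+(\log v^2-M)_+$, and $(\sqrt p-\sqrt q)^2\le p$ on $\{p\ge q\}$.
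\end{proof}

\section{Proofs for Section~\ref{sec:approx} (Approximation Layer)}

\subsection{A finite list of subdivision rules}\label{app:templates}

Let $T$ be $[0,1]^m$ in the diagonal family and the standard simplex in the full family. A \emph{cell} is a set $S=J_S(T)$ together with an invertible affine \emph{chart} $J_S$ with rational coefficients. In the diagonal family the linear part $J_S'$ must be diagonal. For a function $f$ on $S$ put $f_S=|\det J_S'|\,f\circ J_S$. This function on $T$ has the same integral as $f$ on $S$, and
\begin{equation}\label{eq:scale}
\sup_T|f_S|\le C|S|\sup_S|f|,\qquad [f_S]_\beta\le C|S|\diam(S)^\beta[f]_\beta.
\end{equation}
On $T$ we use the norm $\|f\|=\sup_T|f|+[f]_\beta$, which controls all derivatives of order at most $D$. A \emph{template} is a partition of $T$, up to null sets, into finitely many cells marked \emph{good} or \emph{bad}. A template splits any cell by composition of charts.

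Let $\cV$ be the space of polynomials of degree at most $D$ in each variable (diagonal family) or of total degree at most $D$ (full family). It is invariant under charts. Its Bernstein basis $(B_\alpha)$ sums to one. Each $B_\alpha$ is a positive multiple of $\prod_i\xi_i^{\alpha_i}$, where the affine forms $\xi_i$ are $x_1,\dots,x_m$ together with $1-x_1,\dots,1-x_m$ (diagonal) or with $1-\sum_jx_j$ (full). In both cases $T=\{\xi_i\ge0\text{ for all }i\}$.

Call $P\in\cV$ \emph{resolved} if its Bernstein coefficients are nonnegative. Fix $\epsilon_1>0$ such that every $P\in\cV$ with $1\le P\le1+2\epsilon_1$ on $T$ is resolved.

\begin{lemma}[Templates]\label{lem:template}
Let $\gamma\ge\gamma_0>m/(m+\beta)$ and $\gamma>1-b_*$. There is a finite list of templates such that, for every $f\ge0$ on $T$ with $0<\|f\|<\infty$, some template in the list satisfies
\begin{equation}\label{eq:contract}
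\sum_{S\ \mathrm{bad}}\|f_S\|^\gamma\le\tfrac12\|f\|^\gamma,\qquad
\sum_{\mathrm{all}\ S}[f_S]_\beta^{\gamma_0}\le\tfrac12[f]_\beta^{\gamma_0},
\end{equation}
and $\sup_Sf<(1+\epsilon_1)\inf_Sf$ on every good cell. For $f\in\cV$, such a template can be selected from the signs of finitely many fixed rational linear forms in the coefficients of $f$.
\end{lemma}

\begin{proof}
The set $\mathcal F=\{f\ge0:\|f\|\le1\}$ is compact in the supremum norm. Fix $f\in\mathcal F$ and let $Z=\partial T\cup\{f=0\}$. Below, ``polytope'' means a rational convex polytope, and an axis-parallel rational box in the diagonal family. Define
\[
\mathrm{cost}(\Pi)=\Bigl\{|\Pi|\Bigl(\sup_{\Pi\cap T}f+\diam(\Pi)^\beta\Bigr)\Bigr\}^\gamma+\bigl\{|\Pi|\diam(\Pi)^\beta\bigr\}^{\gamma_0}.
\]
The cost is monotone under inclusion. A \emph{cover} of $Y\subset Z$ is a finite family of polytopes with disjoint interiors and at most $4m$ facets each, whose union contains $Y$ in its interior. Call $Y$ \emph{negligible} if it has covers of arbitrarily small total cost. Steps 1 and 2 show that $Z$ is a countable union of negligible sets. In these steps the implied constants may depend on $f$ and $Y$.

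\step{Step 1 (Boundary and flat zeros)}
Each facet of $T$ is negligible, being covered by one thin parallelepiped.

For the other sets $Y$, use the grid of closed cubes of rational side $h\to0$. In each cube $Q$ that meets $Y$ we take either $\Pi=Q$, or the intersection of $Q$ with a rational parallelepiped that contains $Q\cap Y$ in its interior. Either choice gives a cover. There are $O(h^{-m})$ cubes and $(m+\beta)\gamma_0>m$. Hence contributions of order $h^{m+\beta}$ inside either pair of braces have total cost $o(1)$. Only $|\Pi|\sup f$ remains to be bounded.

Let $Y$ be the set of interior zeros at which all derivatives of order at most $D$ vanish. With $\Pi=Q$ we have $|\Pi|\sup f=O(h^{m+\beta})$, so $Y$ is negligible.

\step{Step 2 (Zeros of finite order)}
Any other interior zero $x$ has a least order $k\le D$ with $\nabla^kf(x)\ne0$. Since $f\ge0$, this order is even. Let $M_x$ be the differential of $\nabla^{k-1}f$ at $x$. For an integer $i\ge1$, let $Y_{k,i}$ consist of the zeros of order $k$ such that $\|M_xv\|\ge|v|/i$ for all $v\perp\ker M_x$.

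The map $\nabla^{k-1}f$ vanishes on $Y_{k,i}$ and has nonzero differential there. By the implicit function theorem, $Y_{k,i}$ lies locally in a $C^1$ hypersurface. It is therefore a countable union of sets $Y$ that each meet $O(h^{1-m})$ grid cubes. Fix such a set.

In the diagonal family take $\Pi=Q$. Then $|\Pi|\sup f=O(h^{m+2})$, and $(m+2)\gamma>m-1$ shows that $Y$ is negligible.

In the full family put $\nu=\min(2,\beta-k+1)>1$, and choose $x\in Q\cap Y$. For $x'\in Q\cap Y$,
\[
0=\nabla^{k-1}f(x')=M_x(x'-x)+O(h^\nu).
\]
We may therefore choose the parallelepiped so that its points have the form $x+y'+y''$, with $y'\in\ker M_x$, $y''\perp\ker M_x$, $|y'|=O(h)$ and $|y''|=O(h^\nu)$. In particular $|\Pi|=O(h^{m-1+\nu})$. We claim that
\begin{equation}\label{eq:boxmass}
|\Pi|\sup_{\Pi\cap T}f=O(h^{m+5}+h^{m+\beta}).
\end{equation}
\begin{itemize}
\item If $k\ge4$, then $f=O(h^k)$ on $\Pi$, and $m-1+\nu+k=\min(m+1+k,m+\beta)$.
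\item If $k=2$ and $\beta\le3$, the quadratic Taylor term is $O(h^{2\nu})$ with $2\nu=2\beta-2\ge\beta$. Hence $f=O(h^\beta)$ on $\Pi$.
\item If $k=2$ and $\beta>3$, then $\nu=2$ and the quadratic term is $O(h^4)$. The cubic form vanishes on $\ker M_x$, since otherwise $f$ would take negative values near $x$. The cubic term is thus $O(h^2|y''|)=O(h^4)$, and $f=O(h^4+h^\beta)$ on $\Pi$.
\end{itemize}
This proves \eqref{eq:boxmass}. Since $(m+5)\gamma>m-1$, the set $Y$ is negligible.

\step{Step 3 (One template)}
Write $Z=\bigcup_lY_l$ with each $Y_l$ negligible, and fix $\epsilon>0$. We choose covers in order. Let $\mathcal H_{l-1}$ be the finite set of facet hyperplanes of $T$ and of the first $l-1$ covers. Any polytope with at most $4m$ facets can be cut along $\mathcal H_{l-1}$ and then divided into at most $n_l$ cells, where $n_l$ depends only on $m$ and the size of $\mathcal H_{l-1}$. Choose a cover of $Y_l$ of cost less than $\epsilon2^{-l}/n_l$.

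By compactness, $Z$ lies in the union of the interiors of finitely many of these covers, say the first $l_0$. Divide their polytopes as described. Keep the cells that lie in $T$ and not in an earlier cover, and mark them bad. Their total cost is less than $\epsilon$.

The closure of the rest of $T$ is a finite union of polytopes, on which $f$ is bounded away from zero. Cut it by a grid of side $h$ into $O(h^{-m})$ cells, and mark these good. For small $h$ they satisfy $\sup_Sf<(1+\epsilon_1)\inf_Sf$ and $\sum_S\{|S|\diam(S)^\beta\}^{\gamma_0}<\epsilon$.

\step{Step 4 (Finitely many templates)}
The strict inequalities of Step 3 persist on a neighborhood of $f$ in $\mathcal F$. Finitely many such neighborhoods cover $\mathcal F$. If $\epsilon$ is small in terms of the constant in \eqref{eq:scale}, we obtain \eqref{eq:contract} whenever $\|f\|=1$. The general case follows by homogeneity.

Finally, pull these neighborhoods back under $P\mapsto P/\|P\|$ to the compact set $\{P\in\cV:P\ge0,\ \int_TP=1\}$. By the Lebesgue number lemma, there is an integer $n_0$ such that a valid template is determined by the cube of mesh $1/n_0$ that contains the coefficient vector $(c_\alpha)$ of $P$. For unnormalized $P$, this cube is determined by the signs of finitely many forms $n_0c_\alpha-j\int_TP$ with $j\in\mathbb Z$.
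\end{proof}

\subsection{Bernstein densities as Gaussian mixtures}

\begin{lemma}\label{lem:gauss}
For small $\eta$, each density $B_\alpha1_T/\int_TB_\alpha$ is within $\eta$ in $L^1$ of a mixture of at most $\log^C(1/\eta)$ admissible Gaussians. Their means have norm at most $\eta^{-C}$, and their covariance eigenvalues lie in $[\eta^C,\eta^{-C}]$.
\end{lemma}

\begin{proof}
Let $M$ be a large integer and $0\le k\le D$. Put
\[
h_v(y)=e^{ky}\exp\{-M(ve^{-y}-1)^2\},\qquad I=\int_{-1}^1h_1(y)\,dy\ge cM^{-1/2}.
\]
Divide $[-M,1]$ into intervals of length $1/M$ and use the $M$-point Gauss--Legendre rule on each. This gives $O(M^3)$ nodes $y_j$ with positive weights $\omega_j$ of sum $M+1$. Define $f_k(v)=I^{-1}\sum_j\omega_jh_v(y_j)$.

For $u\ge0$ and $|\vartheta|\le M^{-1/2}$ we have $\mathrm{Re}(ue^{i\vartheta}-1)^2\ge-\sin^2\vartheta/\cos2\vartheta\ge-2/M$. Hence, uniformly in $v>0$, the entire function $h_v$ is bounded by a constant on $\{|\mathrm{Im}\,y|\le M^{-1/2},\ \mathrm{Re}\,y\le2\}$. The rule is exact in degree $2M-1$, so Cauchy's estimates bound the total quadrature error by $O(e^{-M})$.

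Let $e^{1-M}\le v\le1$. The part of $\int_{-M}^1h_v$ with $|y-\log v|\le1$ equals $v^kI$. The rest is $O(Me^{-M/3})$, because $(1-1/e)^2>1/3$. Together with direct bounds that use $e^{-y_j}\ge1/e$, this gives
\begin{align*}
|f_k(v)-v^k|&\le Ce^{-M/4}&&(e^{1-M}\le v\le1),\\
f_k(v)&\le CM^{3/2}e^{-v^2}&&(v\in\R),\\
f_k(v)&\le CM^{3/2}e^{-M}e^{-v^2}&&(v\le0).
\end{align*}
Compare $\prod_if_{\alpha_i}(\xi_i(x))$ with $1_T\prod_i\xi_i^{\alpha_i}$. Use the first bound where all $\xi_i\ge e^{1-M}$, and the second on the rest of $T$, which has volume $O(e^{-M})$. Outside $T$ some $\xi_i$ is negative, and the last two bounds apply. The $L^1$ error is $O(e^{-M/4})$.

The product is a positive combination of $O(M^{6m})$ functions $\exp\{-M\sum_i(\xi_i(x)e^{-y_{j_i}}-1)^2\}$. Each is a multiple of an admissible Gaussian, with precision eigenvalues in $[c,e^{CM}]$ and mean of norm at most $e^{CM}$. Take $M=\lceil C\log(1/\eta)\rceil$ and normalize.
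\end{proof}

\subsection{Proof of Proposition~\ref{prop:net} (Compressed realization)}\label{app:net}

\begin{proof}
Put $\tau_0=\eta^{1/a}$, and let $\tau$ be the largest power of two not exceeding $\eta^{1/b}$. Note that $m/(m+\beta)<1-a$. If $b<a$, take $\gamma=1-b$ and $m/(m+\beta)<\gamma_0<1-a$. If $b=a$, take $\max\{m/(m+\beta),1-b_*\}<\gamma=\gamma_0<1-a$. Fix the templates of Lemma~\ref{lem:template}.

\step{Step 1 (Root cells)}
Let $\Omega_0=[-1,1]^m$ and $\Omega_j=[-2^j,2^j]^m\setminus[-2^{j-1},2^{j-1}]^m$. Put $w_j=2^{-js/a}$, and keep only those $j$ with $w_j\ge\tau_0$. The discarded region has $p$-mass $O(\eta)$.

Tile $\Omega_j$ by dyadic cubes of side comparable to $2^{-j(m+s)/\beta}$. In the full family, cut each cube into $m!$ simplices. This gives $O(w_j^{a-1})$ root cells in $\Omega_j$, and \eqref{eq:scale} shows that each has $\|p_S\|\lesssim w_j$. Summing geometric series over the retained $j$ gives
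\begin{equation}\label{eq:sums}
\sum_jw_j^{a-1}(w_j/\tau_0)^{\gamma_0}\lesssim\tau_0^{a-1},\qquad
\sum_jw_j^{a-1}(w_j/\tau)^{\gamma}\lesssim\tau^{b-1}.
\end{equation}

\step{Step 2 (The stored table)}
Split every cell with $[p_S]_\beta>\tau_0$ by a template valid for $p_S$, and repeat. By \eqref{eq:contract}, the sum of $[p_S]_\beta^{\gamma_0}$ over a generation at least halves at each step. So there are $O(\log(1/\eta))$ generations, and $O((w_j/\tau_0)^{\gamma_0})$ splits below a root in $\Omega_j$. By \eqref{eq:sums}, the number of leaves is
\[
N_0\lesssim\tau_0^{a-1}=\eta^{-2/\rho}\le\tau^{b-1}.
\]
Call a leaf \emph{bad} if no cell on the path from its root to it, including the leaf, was marked good. By \eqref{eq:contract} and \eqref{eq:sums},
\begin{equation}\label{eq:badsum}
\sum_{\text{bad leaves}}(\|p_S\|/\tau)^\gamma\lesssim\tau^{b-1}.
\end{equation}

On a leaf $S$, take a best uniform approximation to $p_S$ from $\cV$ and add its error $e_S$. The result $P^S$ satisfies $p_S\le P^S\le p_S+2e_S$. Taylor's theorem gives $e_S\lesssim\tau_0$, and comparison with constants gives $2e_S\le\sup p_S-\inf p_S$. Hence $P^S\ge0$ and $\|P^S\|\lesssim\|p_S\|$, and $P^S$ is resolved unless $S$ is bad. The total $L^1$ error is $O(N_0\tau_0)=O(\eta)$.

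Divide all $P^S$ by $1+C\eta$, and round their Bernstein coefficients up to multiples of $\tau$. Rounding adds at most $\tau$ pointwise, and $N_0\tau\lesssim\eta$. For suitable $C$ the total mass is now at most one, and the $L^1$ error is still $O(\eta)$. Nonnegative polynomials stay nonnegative, resolved ones stay resolved, and $\|P^S\|\lesssim\|p_S\|+\tau$. The table consists of the $N_0$ pairs $(J_S,P^S)$.

\step{Step 3 (The computed refinement)}
Start from each table entry. A pair $(J,P)$ is \emph{terminal} if $P$ is resolved or $\int_TP\le\tau$. Otherwise select a template for $P$ by the linear rule of Lemma~\ref{lem:template}, and replace the pair by its children $(J\circ J_S,P_S)$. This only partitions the function represented by the pair, so it preserves mass.

Good children are resolved. A pair that is split has $\|P\|>\tau$. By \eqref{eq:contract} there are $O(\log(1/\eta))$ generations, and at most $2(\|P^S\|/\tau)^\gamma$ splits below the entry $S$. There are no splits unless $S$ is a bad leaf. By \eqref{eq:badsum}, the number of terminal pairs is $O(\tau^{b-1})$. The unresolved ones have total mass $O(\tau^b)=O(\eta)$.

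\step{Step 4 (The law $\pi$)}
Let $u,u'$ be independent and uniform on $\{0,\tau,\dots,1-\tau\}$. Lay out the masses of the table entries as consecutive half-open intervals in $[0,1)$. Subdivide each interval according to the masses of the children. At a resolved pair $(J,\sum_\alpha c_\alpha B_\alpha)$, subdivide once more according to the masses $c_\alpha\int_TB_\alpha$. The variable $u$ then selects an item $(J,\alpha)$ with probability within $\tau$ of its mass.

Let $u'$ select a component $\mathcal N(\mu',\Sigma')$ of the mixture for $B_\alpha$ in Lemma~\ref{lem:gauss}, with cumulative weights rounded to multiples of $\tau$. Output
\[
\mu=J(\mu'),\qquad A=J'(\Sigma')^{1/2}.
\]
If $u$ selects an unresolved pair or no pair, output $\mu=0$ and $A=0$. Always output $t=-C_1\log(1/\eta)$. Let $\pi$ be the law of the resulting kernel. It has at most $\eta^{1-1/b}\log^C(1/\eta)$ atoms.

Each chart is a root chart composed with $O(\log(1/\eta))$ charts from a finite list. Its entries are thus at most $\eta^{-C}$, and its singular values are at least $\eta^C$. For large $C_1$, adding $e^{2t}I$ to $AA^\top$ therefore changes each selected Gaussian by at most $\eta$ in $L^1$. The discreteness of $u$ costs $O(\tau\cdot\tau^{b-1})$, and that of $u'$ costs $O(\tau\log^C(1/\eta))$. Both are $O(\eta)$, since $b<1$. Adding all errors gives $\|p-q_\pi\|_1\lesssim\eta$.

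\step{Step 5 (A network that computes the output from $u,u'$)}
We use two exact identities:
\begin{align}
1\{y\ge0\}&=(y/\zeta+1)_+-(y/\zeta)_+&&\text{if }y\notin(-\zeta,0),\label{eq:test}\\
\chi y&=\bigl(y-\Xi(1-\chi)\bigr)_+-\bigl(-y-\Xi(1-\chi)\bigr)_+&&\text{if }\chi\in\{0,1\},\ |y|\le\Xi.\label{eq:gate}
\end{align}
The maps $P\mapsto P_S$, the functional $\int_TP$ and the selection forms are finitely many and rational. Let $n_1$ be a common denominator. Every quantity whose sign is tested during $j$ generations is a multiple of $\tau n_1^{-j-2}$. Hence \eqref{eq:test} performs all tests exactly with some $\zeta\ge\eta^C$. All values are at most $\Xi=\eta^{-C}$.

For the table lookup, group the intervals into $O(\sqrt{N_0})$ consecutive blocks of $O(\sqrt{N_0})$ intervals each. First compute the indicators that $u$ lies in each block. A linear map of these indicators loads the endpoints and entries of the active block into $O(\sqrt{N_0})$ units. Then test $u$ against the loaded endpoints, apply \eqref{eq:gate}, and sum. This returns the entry $(J,P)$ and the offset of $u$ within its interval. It takes constant depth and width $O(\sqrt{N_0})=O(\eta^{-1/\rho})$.

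One generation of Step 3 acts on the state consisting of $J$, $P$ and the offset. A bounded number of tests decides whether the pair is terminal, which template applies, and which child contains the offset. For each outcome the new state is a fixed linear function of the old one, namely the identity at a terminal pair. Boolean functions of boundedly many bits are exact ReLU networks of constant size. With \eqref{eq:gate}, one generation therefore takes constant width and depth. We stack $O(\log(1/\eta))$ copies.

The last stage has $\log^C(1/\eta)$ outcomes, and for each of them $(\mu,A)$ is linear in $J$. It takes constant depth and polylogarithmic width. Finally, clip the entries of $\mu$ and $A$ to $[-\eta^{-C},\eta^{-C}]$. This gives (i) and does not affect the outputs of Step 4.

\step{Step 6 (Producing $u,u'$ from $z_1$)}
Let $2^l\asymp1/\eta$ and $y=(z_1+2^l)/2^{l+1}$. Then $y\in[0,1)$ except with probability $O(\eta)$. The binary digits of $y$ after the first $2l+1$ are those of the fractional part of $2^lz_1$. The density of $2^lz_1$ is unimodal with maximum $O(\eta)$, so its fractional part has density $1+O(\eta)$. Hence the next $2\log_2(1/\tau)$ digits give a pair whose law is within $O(\eta)$ of that of $(u,u')$.

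Extract the first $l'=2l+1+2\log_2(1/\tau)$ digits by iterating $\chi=1\{y\ge1/2\}$ and $y\leftarrow2y-\chi$. Using \eqref{eq:test} with a width $\zeta'$, this takes constant width and depth $O(l')$. It is exact unless $y$ is within $\zeta'$ of a multiple of $2^{-l'}$. That event has probability $O(2^{l+l'}\zeta')\le\eta$ for $\zeta'=\eta^C$. Composing with Step 5 proves (ii).
\end{proof}

\subsection{Tail completion and proof of Theorem~\ref{thm:univ}}\label{app:univ}

Take a network with outputs bounded by $\Xi$, and let $0<\eta\le1/4$ and $\kappa\ge1$. Define $z_*$ by $r(z_1\ge z_*)=\eta$, so that $z_*^2\le2\log(1/\eta)$. Let $\chi(z_1)$ equal one for $z_1\le z_*-\eta$ and zero for $z_1\ge z_*$, with linear interpolation. Pass each output through the right side of \eqref{eq:gate}, which never increases its absolute value. Then add
\[
\kappa(1-\chi)\log(1/\eta)+(z_1-z_*)_+
\]
to $t$. We call the result the \emph{completed} network. It has $O(1)$ further layers and units per layer, with weights polynomial in $\Xi/\eta$, and its mixing law has moved by at most $2\eta$ in total variation. For $z_1\ge z_*$ its kernel is $\mathcal N(0,\sigma^2I)$ with $\sigma=\eta^{-\kappa}e^{z_1-z_*}$.

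Let $q$ be its marginal. Restricting the mixing integral to $0\le z_1-z_*-\log_+(\eta^\kappa|x|)\le1$, where $\sigma\ge|x|$, gives
\[
-\log q(x)\le C\log(1/\eta)+C\log_+^2(\eta^\kappa|x|),
\]
with $C=C(m,\kappa)$. By Lemma~\ref{lem:HKL}, every density $p$ satisfies
\begin{equation}\label{eq:complete}
\KL(p\|q)\le C\log(1/\eta)H^2(p,q)+\int p\,\bigl\{\log_+(\eta p)+C\log_+^2(\eta^\kappa|x|)\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Assume \eqref{eq:crit}. Finite mixtures of isotropic Gaussians are dense among densities in $L^1$. Such a mixture is generated by a step function of $z_1$. Replacing the jumps by steep ramps gives a ReLU network with bounded outputs whose marginal is within $\eta$ of $p$. Complete it with $\kappa=1$. After padding with identity layers it belongs to $\Lambda_W$ for all large $W$, and the floor $W^{-c_0}$ is then inactive. We have $H^2(p,q)\le5\eta$. By dominated convergence, the right side of \eqref{eq:complete} tends to zero with $\eta$.

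Conversely, suppose $\KL(p\|q_\lambda)<\infty$ for some $\lambda\in\Lambda_W$. Then $\int p\log_+(p/q_\lambda)<\infty$. Since $q_\lambda\le W^{c_0m}$, the first condition in \eqref{eq:crit} holds. A draw from $q_\lambda$ is $X=\mu+Ae+\sigma e'$, with $z,e,e'$ independent standard Gaussian vectors. Network outputs grow at most linearly, so
\[
\log(1+|X|)\le C_\lambda(1+|z|+|e|+|e'|).
\]
Hence $\int e^fq_\lambda<\infty$ for $f=c_\lambda\log^2(1+|x|)$ with $c_\lambda>0$ small. The inequality $\int fp\le\KL(p\|q_\lambda)+\log\int e^fq_\lambda$ gives the second condition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width} (Sharp approximation rate)}\label{app:width}

\begin{proof}
\emph{Upper bound.} Fix any $b$ allowed in Proposition~\ref{prop:net}, and take $\eta=C_1W^{-\rho}$ with $C_1$ large. Complete the network of that proposition with $\kappa=\max(1,1/s)$. For large $c_0$ it belongs to $\Lambda_W$ and the floor is inactive. Its marginal satisfies $H^2(p,q)\le\|p-q\|_1\lesssim\eta$. For small $\eta$ we have $\eta p\le1$, and the envelope gives $\int p\log_+^2(\eta^\kappa|x|)\lesssim\eta^{\kappa s}\le\eta$. Now apply \eqref{eq:complete}. For bounded $W$, the network $\mu=0$, $A=0$, $t=(z_1)_+$ has bounded KL error on $\cP$.

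\emph{Lower bound.} Use Counterexample~\ref{ex:cube}. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are $2^{N/8}$ vectors $\omega$ at mutual Hamming distance at least $N/8$. The corresponding targets satisfy $H^2(p_\omega,p_{\omega'})\ge Nw/8$.

Apply Lemma~\ref{lem:bracket} with $\zeta=Nw/400$. Two parameters in the same subset have $H^2(q_\lambda,q_{\lambda'})\le\|q_\lambda-q_{\lambda'}\|_1\le2\zeta$. Suppose each of our targets has an approximant with $H^2\le2\zeta$. Since $18\zeta<Nw/8$, the triangle inequality for $H$ places the approximants in distinct subsets. As $\zeta\asymp N^{-\rho/2}$, this gives
\[
N\le CW^2(\log W)(\log^2W+\log N).
\]
This fails if $w$ is chosen so that $N\asymp C_2W^2\log^3W$ with $C_2$ large. Some target therefore has error at least $2\zeta\gtrsim(W^2\log^3W)^{-\rho/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:opt} (Optimization Layer)}

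\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle inequality)}\label{app:oracle}

\begin{proof}
Let $K<\infty$ and $Y_i=(X_i,Z_{i1},\dots,Z_{iK})$. With respect to $dx\otimes r^{\otimes K}$, the $Y_i$ have density $p(x)$. The function $g_\lambda(x,z_{1:K})=K^{-1}\sum_kk_\lambda(x\mid z_k)$ is also a density, with $x$-marginal $q_\lambda$. Hence
\[
\KL(p\|g_\lambda)=\cR_K(\lambda),\qquad H^2(p,q_\lambda)\le H^2(p,g_\lambda).
\]
Apply Lemma~\ref{lem:bracket} with $\zeta=n^{-2}$, and average each bracket over $z_1,\dots,z_K$. This gives $N_\zeta$ functions $\bar g_j$ of integral at most $1+n^{-2}$, such that each $g_\lambda$ lies below one of them. For $K=\infty$, take $Y_i=X_i$ and $g_\lambda=q_\lambda$, and integrate the brackets against $r$.

Put $a_j=\int\sqrt{p\bar g_j}$ and $U_j=\frac12\sum_i\log(\bar g_j/p)(Y_i)-n\log a_j$. Then $\E e^{U_j}=1$, so $\E\max_jU_j\le\log N_\zeta$. Choose $j$ with $g_{\hat\lambda}\le\bar g_j$. By Cauchy--Schwarz, $a_j\le\int\sqrt{pg_{\hat\lambda}}+1/n$. For any fixed $\lambda$,
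\begin{align*}
H^2(p,g_{\hat\lambda})&\le2(1-a_j)+\frac2n\le-2\log a_j+\frac2n
=\frac{2U_j+2}{n}+\frac1n\sum_i\log\frac{p}{\bar g_j}(Y_i)\\
&\le\frac{2\max_jU_j+3}{n}+\frac1n\sum_i\log\frac{p}{g_\lambda}(Y_i).
\end{align*}
The last step uses $\bar g_j\ge g_{\hat\lambda}$ and the near-optimality of $\hat\lambda$. Take expectations, and then the infimum over $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Kupper} (Joint bound)}\label{app:Kupper}

\begin{proof}
Let $\eta=\max(C_1W^{-\rho},K^{-b})$. If $\eta$ is bounded below, the constant kernel $\mathcal N(0,I)$ suffices, since second moments are bounded on $\cP$. Otherwise let $\lambda\in\Lambda_W$ be the network of Proposition~\ref{prop:net}, completed with $\kappa=1$. By \eqref{eq:mono} we may replace $K$ by $\lceil\eta^{-1/b}\rceil$.

Let $\pi$ have $N$ atoms with weights $\pi_j$, and let $\hat\pi_j$ be their frequencies in $K$ draws. By data processing,
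\[
\E H^2\bigl(q_\pi,q_\pi^{(K)}\bigr)\le\sum_j\E\bigl(\sqrt{\hat\pi_j}-\sqrt{\pi_j}\bigr)^2\le\sum_j\frac{\operatorname{Var}\hat\pi_j}{\pi_j}\le\frac NK\le\eta\log^C(1/\eta).
\]
Each draw from the network can be coupled to a draw from $\pi$ so that the two differ with probability $O(\eta)$. Hence $\E\|q_\lambda^{(K)}-q_\pi^{(K)}\|_1\lesssim\eta$, and so $\E H^2(p,q_\lambda^{(K)})\lesssim\eta\log^C(1/\eta)$.

Let $\mathcal E$ be the event that some draw has $z_1\in[z_*,z_*+1]$. This interval has probability at least $\eta/2$, so $\Pr(\mathcal E^c)\le e^{-K\eta/2}$. Since $b<1$, this is smaller than every power of $\eta$. On $\mathcal E$,
\[
\log\bigl(p/q_\lambda^{(K)}\bigr)(x)\le C\log(1/\eta)+\eta^2|x|^2,
\]
and Lemma~\ref{lem:HKL} gives $\KL(p\|q_\lambda^{(K)})\lesssim\log(1/\eta)H^2(p,q_\lambda^{(K)})+\eta^2$.

For every $z$, property (i) of the proposition gives $\KL(p\|k_\lambda(\cdot\mid z))\le\eta^{-C}+m|z_1|$. By convexity and Cauchy--Schwarz, the event $\mathcal E^c$ contributes at most $\eta^{-C}\Pr(\mathcal E^c)^{1/2}=O(\eta)$. Thus $\cR_K(\lambda)\lesssim\eta\log^C(1/\eta)$.
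\end{proof}

\subsection{Proof of Theorem~\ref{thm:Klower} (Lower bound for the selected density)}\label{app:Klower}

\begin{proof}
Put $L=\log K$ and $\theta=L^{-8m-39}$. The \emph{core} of $\phi=\mathcal N(\mu,\Sigma)$ is $\cC_\phi=\{x:|x-\mu|_\Sigma\le L\}$. For large $K$, $\phi(\cC_\phi^c)\le e^{-L^2/4}$.

\step{Step 1 (The target)}
\emph{Case I: $a\le b_*$.} Take $p=p_{(1,\dots,1)}$ from Counterexample~\ref{ex:cube}, with $w=K^{-1}L^{-4m-13}$. On the $j$th cube put $g(x)=1-|x-x_j|^2/\ell^2$. Let
\[
\delta=\tfrac14,\qquad E=\{\delta\le g\le2\delta\},\qquad E^+=[R/2,3R]^m,\qquad N_*=N.
\]
\emph{Case II: $a>b_*$.} Then $m\ge2$. Take $p=\psi$ and $g(x)=1-|x|^2$. Put $h=\delta$ in the diagonal family and $h=\sqrt\delta$ in the full family, and define $\delta$ by $K\delta^3h^{m-1}=L^{-4m-13}$. Let
\[
E=\bigl\{\delta\le g\le2\delta,\ \min_ix_i\ge\tfrac1{2\sqrt m}\bigr\},\qquad E^+=\{|g|\le60L^4\delta\},\qquad N_*=h^{1-m}.
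\]
In both cases put $E_\theta=\{0\le g\le\theta\delta\}$ and $\eta=p(E)$. Since $p$ is a multiple of $g^2$ on these sets, direct integration gives
\begin{equation}\label{eq:facts}
\begin{gathered}
\eta\asymp(KL^{4m+13})^{-\bar b},\qquad K\eta/N_*\asymp L^{-4m-13},\qquad p\asymp\eta/|E|\text{ on }E,\\
p(E_\theta)\lesssim\theta^3\eta,\qquad p(E^+)\lesssim L^{12}\eta.
\end{gathered}
\end{equation}

\step{Step 2 (A dichotomy for kernels)}
We show that every admissible Gaussian satisfies at least one of
\begin{gather}
\phi(E\cap\cC_\phi)\le C\theta^{-1}\phi(E_\theta),\label{eq:leak}\\
\cC_\phi\subset E^+\quad\text{and}\quad|E\cap\cC_\phi|\le CL^{4m}|E|/N_*.\label{eq:narrow}
\end{gather}
We may assume that $\cC_\phi$ meets $E$. First let $g=1-|x|^2$. We claim that \eqref{eq:leak} holds if there is a vector $v$ with $|v|_\Sigma=1$ and
\begin{equation}\label{eq:dir}
|v|^2\delta+\langle x,v\rangle^2\ge4L^2\delta^2\qquad\text{for all }x\in E\cap\cC_\phi.
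\end{equation}
On the line through such an $x$ with direction $v$ we have $g=g_*-u^2$. Here $u$ is the signed distance from the point of the line nearest the origin, and $g_*=g(x)+\langle x,v\rangle^2/|v|^2\ge\delta$. The half-line $\{u\ge0\}$ or $\{u\le0\}$ that contains $x$ meets $\{0\le g\le2\delta\}$ in a segment $I$ of length at most $2\delta/\sqrt{g_*}$. The subsegment $I\cap E_\theta$ has length at least $\theta\delta/(2\sqrt{g_*})$, which is at least a fraction $\theta/4$ of $I$. By \eqref{eq:dir}, $I$ has length at most $1/L$ in the norm $|\cdot|_\Sigma$. Since $x\in\cC_\phi$, the density $\phi$ varies on $I$ by a bounded factor. Thus $\int_I\phi\le C\theta^{-1}\int_{I\cap E_\theta}\phi$. Integrating over all such half-lines proves the claim.

Let $\sigma_{\max}^2$ be the largest eigenvalue of $\Sigma$. If $\sigma_{\max}\ge2L\sqrt\delta$, a top eigenvector satisfies \eqref{eq:dir}.

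In Case I, apply this in each rescaled cube and sum over the cubes. We get \eqref{eq:leak} whenever $\sigma_{\max}\ge L\ell$. Otherwise $\diam\cC_\phi\le2L^2\ell$, and \eqref{eq:narrow} holds because $|E|\asymp N\ell^m$.

In Case II it remains to treat $\sigma_{\max}<2L\sqrt\delta$, so that $\diam\cC_\phi\le4L^2\sqrt\delta$. Fix $x_0\in E\cap\cC_\phi$, and put $\sigma_0^2=x_0^\top\Sigma x_0$ and $v=\Sigma x_0/\sigma_0$. Then $|v|_\Sigma=1$, $|v|\le\sigma_{\max}$, and $\langle x,v\rangle\ge\sigma_0-8L^3\delta$ on $\cC_\phi$. If $\sigma_0\ge10L^3\delta$, then \eqref{eq:dir} holds. Otherwise every $x\in\cC_\phi$ satisfies
\[
|g(x)|\le g(x_0)+2\sigma_0|x-x_0|_\Sigma+|x-x_0|^2\le2\delta+40L^4\delta+16L^4\delta,
\]
so $\cC_\phi\subset E^+$. In the diagonal family, the lower bound on the coordinates of $x_0$ also gives $\sigma_{\max}\le2\sqrt m\,\sigma_0$. Hence $\diam\cC_\phi\lesssim L^4h$ in both families, and $|E\cap\cC_\phi|\lesssim\delta(L^4h)^{m-1}$. Since $|E|\asymp\delta$, this proves \eqref{eq:narrow}.

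\step{Step 3 (Wider kernels that cover $E$)}
There are admissible Gaussians $\varphi_1,\dots,\varphi_{N'}$ with
\begin{equation}\label{eq:repair}
N'\le K\eta/L^4,\qquad\frac1{N'}\sum_{j=1}^{N'}\varphi_j\ge\frac{L^2\theta}{|E|}\text{ on }E,\qquad-\log\varphi_j(x)\le K^C(1+|x|^2).
\end{equation}
In Case I take the single Gaussian $\mathcal N(0,R^2I)$, and note that $|E|\asymp R^m$ and $a<1$.

In Case II put $h'=L^{4m+18}h$. Center the Gaussians on a maximal $h'$-separated subset of the unit sphere. Since $m\ge2$, we have $N'\lesssim(h')^{1-m}\lesssim K\eta/L^5$. Use standard deviation $h'$ in the tangential directions and $\delta'$ in the normal direction, where $\delta'=h'$ in the diagonal family and $\delta'=(h')^2$ in the full family. Each $x\in E$ is within $2h'$ of some center $y$, and $|\langle x-y,y\rangle|\le\delta+2(h')^2\le3\delta'$. The average of the $\varphi_j$ is therefore at least $c/\delta'\ge cL^{-8m-36}/\delta$ on $E$. This gives \eqref{eq:repair}.

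Put $\varphi_0=\mathcal N(0,I)$, $\epsilon=\eta/L^2$ and
\[
F=\varphi_0+\frac{\epsilon K}{4N'}\sum_{j=1}^{N'}\varphi_j,\qquad\text{so that}\quad F\ge\frac{K\theta\eta}{4|E|}\text{ on }E.
\]

\step{Step 4 (An accurate law undersamples $E$)}
Let $G$ satisfy $\cR_K(G)<\infty$ and $H^2(p,q_G)\le\theta^3\eta$. For every set $U$ we have $q_G(U)\le2p(U)+2H^2(p,q_G)$. By \eqref{eq:facts}, $q_G(E_\theta)\lesssim\theta^3\eta$ and $q_G(E^+)\lesssim L^{12}\eta$. Call a kernel \emph{narrow} if it fails \eqref{eq:leak}. By \eqref{eq:narrow}, narrow kernels have total $G$-probability $O(L^{12}\eta)$.

Let $V=\sum_{k\le K}\phi_k$ be the sum of $K$ draws from $G$, and let $X$ be uniform on $E$ and independent of them. The probability that $X$ lies in the core of some narrow draw is at most
\[
CK\cdot L^{12}\eta\cdot L^{4m}/N_*=O(1/L).
\]
Outside this event $V(X)=V_1(X)$, where $V_1$ is obtained from $V$ by setting each narrow kernel to zero on its core. By \eqref{eq:leak},
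\[
\E V_1(X)\le\frac{K}{|E|}\bigl\{C\theta^{-1}q_G(E_\theta)+e^{-L^2/4}\bigr\}\lesssim\frac{K\theta^2\eta}{|E|}.
\]
Markov's inequality gives $\Pr\{V_1(X)>F(X)\}=O(\theta)$. So $V(X)\le F(X)$ with probability at least $1/2$, and by \eqref{eq:facts}
\begin{equation}\label{eq:gain}
\E\int p\log(1+F/V)\ge c\eta.
\end{equation}

\step{Step 5 (An accurate law can be improved)}
Let
\[
G'=(1-\epsilon)G+\frac\epsilon2\,\delta_{\varphi_0}+\frac{\epsilon}{2N'}\sum_{j=1}^{N'}\delta_{\varphi_j},
\]
where $\delta_\varphi$ denotes a point mass. Obtain $K$ draws from $G'$ by replacing each $\phi_k$ independently with probability $\epsilon$. Let $V'$ be their sum, and let $V^-$ be the sum of the draws that were not replaced. Then
\[
\cR_K(G)-\cR_K(G')=\E\int p\log(V'/V).
\]
Let $\mathcal E$ be the event that each of $\varphi_0,\dots,\varphi_{N'}$ occurs as a replacement at least half its expected number of times. This event is independent of $V$. Each expected number is at least $L^2/2$, so Chernoff's bound gives $\Pr(\mathcal E^c)\le Ke^{-L^2/16}$.

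On $\mathcal E$ we have $V'\ge V^-+F$. Concavity of the logarithm on $[F,V+F]$ then gives
\begin{equation}\label{eq:split}
\log\frac{V'}{V}\ge\log\Bigl(1+\frac FV\Bigr)-\Bigl(1-\frac{V^-}{V}\Bigr)\log\Bigl(1+\frac VF\Bigr).
\end{equation}
Given the original draws, $1-V^-/V$ has mean $\epsilon$ at each point. Also $F\ge\varphi_0$, and $(\varphi_0+V)/(K+1)$ is a density. Hence
\[
\int p\log(1+V/F)\le\log(K+1)+\KL(p\|\varphi_0)\lesssim L.
\]
The subtracted term in \eqref{eq:split} is nonnegative, and its $p$-integral has mean $O(\epsilon L)=O(\eta/L)$.

On $\mathcal E^c$, either no draw was replaced and $V'=V$, or $V'\ge\varphi_j$ for some $j$. We always have $\int p\log V\le\log K+\int p\log p\le\log(KB)$. With \eqref{eq:repair}, this gives $\int p\log(V'/V)\ge-K^C$ on $\mathcal E^c$. Combining these bounds with \eqref{eq:gain},
\[
\cR_K(G)-\cR_K(G')\ge c\eta\Pr(\mathcal E)-C\eta/L-K^{C+1}e^{-L^2/16}\ge c\eta/2
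\]
for large $K$.

\step{Step 6 (Conclusion)}
Choose the constant in $\varepsilon_K$ so that $\varepsilon_K\le\theta^3\eta<c\eta/2$. The infimum of $\cR_K$ is finite, being at most $\KL(p\|\varphi_0)$. By Step 5, a law within $\varepsilon_K$ of the infimum cannot have $H^2(p,q_G)\le\theta^3\eta$. This is the stated implication. Applying it along a minimizing sequence, and using $\cR_K\ge\KL\ge H^2$, gives $\inf_G\cR_K(G)\ge\varepsilon_K$.
\end{proof}

\section{Proofs for Section~\ref{sec:stat} (Statistical Layer)}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Hellinger bound follows from Theorems~\ref{thm:oracle} and~\ref{thm:Kupper}. For $K=\infty$, use Theorem~\ref{thm:width} in place of Theorem~\ref{thm:Kupper}.

By convexity, $H^2(p,\tilde q)\le H^2(p,\hat q)+2/n$. Restricting the integral that defines $q_0$ to $0\le z_1-\log(1+|x|)\le1$ gives $-\log q_0(x)\le C+C\log^2(1+|x|)$. Hence
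\[
\log(p/\tilde q)(x)\le\log(Bn)+C+C\log^2(1+|x|).
\]
Apply Lemma~\ref{lem:HKL} with $M=C'\log^2n$, where $C'$ is so large that the right side is at most $M$ for $|x|\le n^{2/s}$. The remainder in that lemma is at most $C\int_{|x|>n^{2/s}}p\log^2(1+|x|)\lesssim1/n$. Therefore $\KL(p\|\tilde q)\lesssim\{H^2(p,\hat q)+1/n\}\log^2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
With the stated choices, $W^{-\rho}\asymp W^2/n\asymp n^{-a}$ and $K^{-b}\log^CK\lesssim n^{-a}\log^Cn$.

For the converse, take $w=1/(2n)$ in Counterexample~\ref{ex:cube}, and let $Q_j$ be the $j$th cube. If $\omega$ and $\omega'$ differ only in coordinate $j$, then $\|p_\omega^{\otimes n}-p_{\omega'}^{\otimes n}\|_{\mathrm{TV}}\le nw=1/2$. For any density $\check p$,
\[
\int_{Q_j}\bigl(\sqrt{\check p}-\sqrt{p_\omega}\bigr)^2+\int_{Q_j}\bigl(\sqrt{\check p}-\sqrt{p_{\omega'}}\bigr)^2\ge\frac w2.
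\]
The two expected losses on $Q_j$ therefore sum to at least $w/4$, also for randomized estimators. Averaging over $\omega$ and summing over $j$ gives a risk of at least $Nw/8\asymp n^{-a}$.
\end{proof}

\end{document}
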